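\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Every Good Binary Linear Code Can Be Punctured and Shortened\\
to a Shannon-Optimal Code of Proportional Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kabashima, Murayama and Saad found by the replica method that certain random
sparse codes with hidden bits saturate Shannon's bound at finite connectivity.
We prove that the same effect can be produced in every binary linear code of
large dimension $k$ and relative distance at least a constant $\delta$. Hiding
some bits (puncturing) and pinning others to zero (shortening) yields a code of
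length proportional to $k$, at any prescribed rate in $(0,1)$, which meets the
random-coding bound under maximum-likelihood decoding. Such codes attain the
capacity of binary-input memoryless symmetric channels and the
Gilbert--Varshamov distance. The constant of proportionality depends on
$\delta$ and on the range of rates, but not on the gap to capacity, and a sparse
parity-check description stays sparse. The proof is non-constructive and does
not supply an efficient decoder.
\end{abstract}

\maketitle

Data sent over a link or kept in a memory are protected against noise by adding
redundancy. Shannon~\cite{Shannon} determined how much redundancy is needed, and
showed that a code drawn at random needs no more. Random codes have been the
benchmark ever since, for the achievable rate, the error probability and the
minimum distance.

A much weaker demand is that a family of codes be \emph{good}, meaning that its
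rate and relative distance stay bounded away from zero. Gallager's sparse codes
are good, but their bounded row weight keeps them strictly below
capacity~\cite{Gallager}. In the variant of MacKay and Neal (MN)~\cite{MacKay},
some of the bits entering the parity checks are never transmitted. Kabashima,
Murayama and Saad~\cite{KMS} predicted that these hidden bits can close the gap
entirely while the connectivity stays finite. Capacity at bounded graph density
has since been established for several ensembles, on the erasure
channel~\cite{PSU} and on general symmetric channels~\cite{HA}, and Kasai
recently proved it for regular and spatially coupled MN ensembles of small fixed
degrees~\cite{Kasai}. Random-like codes with linear-size encoders are also
known~\cite{DI}. Each of these results concerns a particular random
construction.

Less is known when the starting code is arbitrary. Guruswami and
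Mosheiff~\cite{GM} showed that random puncturings of a binary code behave like
random linear codes if all its nonzero codewords are nearly balanced. That
hypothesis forces a very low rate, and the required balance is tied to the gap
from capacity. Nelson and van Zwam~\cite{NvZ}, extending work of
Kashyap~\cite{Kashyap}, showed that any fixed binary linear code arises by
puncturing and shortening some member of any good family. Their proof rests on
an announced matroid structure theorem and gives no bound on the length that is
lost.

In this Letter we show that positive relative distance is all that is needed.
Every long binary linear code with this property can be punctured and shortened
to a code that saturates Shannon's bound, with length a constant fraction of the
original dimension. The statement resembles Milman's theorem that every normed
space has a nearly Euclidean quotient of a subspace of proportional
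dimension~\cite{Milman}. We use neither the replica method nor matroid structure
theory.

In the general setting, a code $\cC$ of length $n$ and dimension $k$ consists of
the words $c\in\F^n$ with $\sum_i c_ih_i=0$, where $h_1,\dots,h_n$ are the
columns of a parity-check matrix. It has relative distance at least $\delta$ if
every nonzero codeword has weight at least $\delta n$. We choose a set $Z$ of
\emph{hidden} positions and a disjoint ordered set $T$ of $M$
\emph{transmitted} positions, and we \emph{pin} all other positions to zero. The
resulting code, called a minor of $\cC$, is
\begin{equation}
\label{eq:minor}
\cC[Z,T]=\Bigl\{x\in\F^{T}:\ \sum_{i\in T}x_ih_i\in\spn\{h_j:j\in Z\}\Bigr\}.
\end{equation}
Thus hiding a position means passing to the quotient by its column, and pinning
it means discarding its column. A minor of a minor is again a minor.

Let $A$ and $B$ be the submatrices formed by the columns in $Z$ and in $T$. Then
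$x$ is a codeword when $As+Bx=0$ for some hidden vector $s$. From the corrupted
word $x+\zeta$ the receiver computes $As+B\zeta$ and looks for the lightest noise
vector consistent with it. This is the MN decoding problem, except that $B$ need
not be square. In the spin language of Sourlas~\cite{Sourlas}, maximum-likelihood
(ML) decoding minimizes
\begin{equation}
\label{eq:ham}
\mathcal{H}(c)=-\sum_{i=1}^{n}F_i\,(-1)^{c_i},\qquad c\in\cC ,
\end{equation}
where the field $F_i$ vanishes on $Z$, is set by the channel on $T$, and is large
and positive at the pinned positions.

\medskip
\noindent\textbf{Theorem 1.} \emph{Let $0<\delta\le1$, $0<\rho<1/2$, and let
$\ell\ge1$ be an integer. There is $c_0=c_0(\delta,\rho,\ell)>0$ with the
following property. Let $\cC$ be any binary linear code of dimension $k$ and
relative distance at least $\delta$, and let $M$ be an integer with
$1/c_0\le M\le c_0k$. Then there are sets $Z_N$, increasing with the integer
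$N\in[\rho M,(1-\rho)M]$, and a random ordered set $T$ of $M$ positions disjoint
from all of them, such that each $\cD_N=\cC[Z_N,T]$ has dimension $N$ and}
\begin{align}
\Pr(x_1,\dots,x_j\in\cD_N)&\le(1+2^{-c_0M})\,2^{-j(M-N)},\label{eq:primal}\\
\Pr(x\in\cD_N^{\perp})&\le(1+2^{-c_0M})\,2^{-N},\label{eq:dual}
\end{align}
\emph{for all $j\le\ell$, all linearly independent $x_1,\dots,x_j\in\F^M$, and
all nonzero $x\in\F^M$.}
\medskip

For a uniformly random $(M-N)\times M$ parity-check matrix, the probability in
Eq.~(\ref{eq:primal}) equals $2^{-j(M-N)}$. Comparisons of this type
underlie~\cite{MRRSW,GM}, where a factor $2^{\epsilon jM}$ is lost for a small
fixed $\epsilon$. Here the factor tends to one, and this is why Shannon's bound
is reached exactly.

The main task is to find a minor all of whose parity checks are nearly balanced.
Suppose that some positions have been hidden, and continue to write $h_i$ for the
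images of the columns in the quotient. Given a nonempty set $X$ of positions, let
$V=\spn\{h_i:i\in X\}$ and $\rk X=\dim V$. A \emph{check} is a linear functional
$u$ on $V$, and its \emph{bias} is
\begin{equation}
b(u)=\frac1{|X|}\sum_{i\in X}(-1)^{u(h_i)} .
\end{equation}
If further positions of $X$ are hidden, the checks of the new quotient are the
$u$ that vanish on the hidden columns, and we say that these \emph{survive}. We
keep hidden positions in $X$ as zero vectors, so that the bias of a surviving
check does not change.

\medskip
\noindent\textbf{Theorem 2.} \emph{For all $0<\delta,\epsilon\le1$ there are
$c_1>0$ and $k_0$ such that the following holds. In every binary linear code of
dimension $k\ge k_0$ and relative distance at least $\delta$, one can hide
positions and choose $X$ so that $\rk X\ge c_1k$ and $|b(u)|\le\epsilon$ for
every nonzero check $u$.}
\medskip

The proof uses one result from additive combinatorics.

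\medskip
\noindent\textbf{Lemma 1.} \emph{For every $\kappa>0$ there is
$\theta=\theta(\kappa)\in(0,1]$ such that the following holds. If $\Lambda$ is a
nonempty subset of a finite vector space over $\F$, and at least
$\kappa|\Lambda|^2$ pairs $(u,v)\in\Lambda^2$ satisfy $u+v\in\Lambda$, then some
subspace $U$ has $|U\cap\Lambda|\ge\theta\max(|U|,|\Lambda|)$.}
\medskip

Indeed, the Balog--Szemer\'edi--Gowers theorem~\cite{BSG} gives
$\Lambda'\subseteq\Lambda$ with $|\Lambda'|\ge\kappa'|\Lambda|$ and
$|\Lambda'+\Lambda'|\le|\Lambda'|/\kappa'$, where $\kappa'>0$ depends only on
$\kappa$. Ruzsa's theorem~\cite{Ruzsa} then bounds $|\spn\Lambda'|/|\Lambda'|$ in
terms of $\kappa'$, and we take $U=\spn\Lambda'$.

\medskip
\noindent\emph{Proof of Theorem 2.} We first reduce to positive rate. If
$n>n_0=\lceil16k/\delta\rceil$, keep a random set of $n_0$ positions and hide the
rest. Chernoff's bound holds for sampling without replacement~\cite{Hoeffding}, so
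a given nonzero codeword retains weight below $\delta n_0/2$ with probability at
most $e^{-\delta n_0/8}\le e^{-2k}$. Some choice therefore preserves the dimension
and leaves relative distance at least $\delta/2$. After replacing $\delta$ by
$\delta/17$, we may assume that both $k$ and the minimum distance are at least
$\delta n$.

Fix the constants
\begin{equation}
a=\delta/20,\qquad\beta=a/4,\qquad\eta=a/100,\qquad
\theta=\theta(\beta^2/2),\qquad\gamma=\theta\beta^2 ,
\end{equation}
and assume, as we may, that $\epsilon\le\beta^2/2$. Let $\alpha>0$ be sufficiently
small in terms of $\delta$ and $\epsilon$, and let $n$ be sufficiently large in
terms of all these constants. Put
\[
r=\lfloor\alpha n\rfloor,\qquad\lambda=\log_2(1/\alpha),\qquad
t=2\lfloor\delta r/(8\lambda)\rfloor ,
\]
so that $\delta r/5\le\lambda t\le\delta r/4$.

\emph{(i) Lowering the rank.} Choose $n-k$ columns forming a basis of the column
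space. By the distance assumption, a sum of $j$ of the other $k$ columns, where
$1\le j\le t$, has at least $\delta n-j\ge\delta n/2$ nonzero coordinates in this
basis. Draw $r$ basis positions uniformly and independently, and hide the basis
positions that were not drawn. A given sum becomes zero with probability at most
$e^{-\delta r/2}$. For small $\alpha$ we have $en/t\le\alpha^{-2}$, so the number
of sums is at most $(en/t)^t\le2^{2\lambda t}\le2^{\delta r/2}$. For some outcome,
then, the $k$ non-basis columns have rank at most $r$ and any $t$ of them are
linearly independent.

\emph{(ii) Choosing $X$.} Start with $X$ equal to these $k$ positions. Whenever a
subset $X'\subseteq X$ has $|X'|\ge\gamma|X|$ and $\rk X'\le\rk X-\eta r$, replace
$X$ by $X'$. This happens at most $1/\eta$ times. At the end
$|X|\ge\gamma^{1/\eta}\delta n$ and, writing $r_0=\rk X\le r$,
\begin{equation}
\label{eq:stable}
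X'\subseteq X,\quad|X'|\ge\gamma|X|\quad\Longrightarrow\quad\rk X'>r_0-\eta r .
\end{equation}
For the rest of the proof, ranks refer to this stage and checks are regarded as
functionals on this $r_0$-dimensional space.

\emph{(iii) Opening a gap in the biases.} For a uniformly random check $u$, the
signs $(-1)^{u(h_i)}$, $i\in X$, are unbiased and $t$-wise independent. As $t$ is
even, $\Ex\,b(u)^t\le(t/|X|)^{t/2}$. Since $t\le\alpha n$, we have
$t/(\epsilon^2|X|)\le\alpha^{1/2}$ for small $\alpha$, and Markov's inequality
gives
\begin{equation}
\#\{u:|b(u)|>\epsilon\}\le2^{r_0}\alpha^{t/4}\le2^{r_0-ar}.
\end{equation}
The zero check is counted here, so $r_0\ge ar$. Now hide
$\tau=\lfloor r_0-ar/2\rfloor$ positions drawn uniformly and independently from
$X$. A check survives with probability $[(1+b(u))/2]^{\tau}$, which is at most
$2^{-\tau}e^{\beta r}$ when $|b(u)|<\beta$. The expected number of survivors with
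$\epsilon<|b(u)|<\beta$ is therefore at most $2^{1-ar/2}e^{ar/4}<1$. Fix an
outcome with none. The surviving checks form a space $W$ of dimension at least
$ar/2$, and
\begin{equation}
\label{eq:gap}
u\in W\quad\Longrightarrow\quad|b(u)|\le\epsilon\ \text{ or }\ |b(u)|\ge\beta .
\end{equation}

\emph{(iv) Counting the strongly biased checks.} Let
$\Lambda=\{u\in W:|b(u)|\ge\beta\}$, which contains $0$, and let $s_u$ be the sign
of $b(u)$. The average over $i\in X$ of $\sum_{u\in\Lambda}s_u(-1)^{u(h_i)}$ is at
least $\beta|\Lambda|$. By the Cauchy--Schwarz inequality,
\begin{equation}
\sum_{u,v\in\Lambda}s_us_v\,b(u+v)\ge\beta^2|\Lambda|^2 .
\end{equation}
By Eq.~(\ref{eq:gap}), each term with $u+v\notin\Lambda$ is at most
$\epsilon\le\beta^2/2$. Hence at least $\beta^2|\Lambda|^2/2$ pairs have
$u+v\in\Lambda$. Let $U$ be the subspace given by Lemma~1.

Partition $X$ according to the values $(u(h_i))_{u\in U}$. Two independent uniform
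positions of $X$ lie in the same class with probability
\[
\frac1{|U|}\sum_{u\in U}b(u)^2\ge\theta\beta^2=\gamma ,
\]
so some class $X'$ has $|X'|\ge\gamma|X|$. Its columns lie in one coset of the
annihilator of $U$, whence $\rk X'\le r_0-\dim U+1$. Equation~(\ref{eq:stable})
now gives $\dim U<\eta r+1$, and so
\begin{equation}
|\Lambda|\le|U|/\theta\le2^{2\eta r}.
\end{equation}

\emph{(v) Removing them.} Hide $\lceil16\eta r\rceil$ further independent uniform
positions of $X$. A check with $b(u)\le3/4$ survives with probability at most
$(7/8)^{16\eta r}\le e^{-2\eta r}$, so for some outcome no such member of $\Lambda$
survives. If $u,v\in\Lambda$ do survive, then so does $u+v$, and
\[
b(u+v)\ge b(u)+b(v)-1>1/2\ge\beta .
\]
The surviving members of $\Lambda$ therefore form a subspace, of dimension at most
$2\eta r$. As long as this subspace is nonzero, one of its members is nonzero on
some column of $X$, and hiding that column lowers its dimension by one. After at
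most $2\eta r$ such steps no nonzero member of $\Lambda$ is left.

The checks that remain form a space of dimension at least
$ar/2-18\eta r-1\ge ar/4\ge a\alpha k/8$. By Eq.~(\ref{eq:gap}), all its nonzero
members have $|b(u)|\le\epsilon$. \done

Drawing the transmitted positions independently from $X$ would give a code close
to Shannon's bound, as in~\cite{GM}, but the resulting estimate has a loss that
depends on $\epsilon$. To remove the loss we first clear away the short linear
relations among the columns, and then sample without replacement. The following
standard estimate for Krawtchouk polynomials controls such samples.

\medskip
\noindent\textbf{Lemma 2.} \emph{Let $z_1,\dots,z_P\in\{\pm1\}$ have mean at most
$\sigma$ in absolute value, and let $1\le w\le\sigma^2P$, where $\sigma\le1$. The
product of $w$ of these signs, drawn uniformly without replacement, has
expectation at most $(5\sigma)^w$ in absolute value.}
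\medskip

\noindent\emph{Proof.} The expectation is the coefficient of $y^w$ in
$\prod_i(1+z_iy)$, divided by $\binom Pw\ge(P/w)^w$. On the circle
$|y|=w/(\sigma P)$,
\[
\prod_i|1+z_iy|=\prod_i\bigl(1+2z_i\operatorname{Re}y+|y|^2\bigr)^{1/2}
\le\exp\bigl(\sigma P|y|+P|y|^2/2\bigr)\le e^{3w/2}.
\]
Cauchy's estimate bounds the coefficient by $(\sigma P/w)^we^{3w/2}$, and
$e^{3/2}<5$. \done

\noindent\emph{Proof of Theorem 1.} Write $H_2$ for the binary entropy, and fix
$\omega\in(0,1/2)$ with $H_2(\omega)\le\rho/2$. Choose $\sigma>0$ so small that,
with $m=\lceil100/\sigma^2\rceil$,
\begin{equation}
\label{eq:sigma}
28\sigma\le\omega,\qquad
(5\sigma)^{\omega/2^{\ell}}\le2^{-(\ell+1)},\qquad
\Bigl(\frac{em}{56\sigma}\Bigr)^{56\sigma}\le2^{\rho/2}.
\end{equation}
Apply Theorem~2 with $\epsilon=\sigma/m$. If $c_0$ is small enough, then $k$ and
$M$ are as large as we need and $\rk X\ge M$. Hiding one more nonzero column of
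$X$ lowers the rank by one and preserves the bound on the biases. Doing this
repeatedly, we obtain increasing sets $Z_N$ for which the columns of $X$ span a
space $V_N$ of dimension $M-N$. Let $V^{+}$ and $V^{-}$ be the largest and the
smallest of these spaces. Each $V_N$ is a quotient of $V^{+}$ and has $V^{-}$ as a
quotient, and $\dim V^{-}\ge\rho M$.

\emph{(i) A pool without short relations.} Draw a list of $mM$ independent uniform
positions from $X$, and put $w_0=28\sigma M$. Call a nonempty set of entries a
\emph{relation} if its columns sum to zero in $V^{-}$. By Fourier inversion, a
given set of $w$ entries is a relation with probability at most
$2^{-\rho M}+\epsilon^w$. The expected number of relations with size in
$(w_0,2w_0]$ is thus at most
\[
\Bigl(\frac{emM}{2w_0}\Bigr)^{2w_0}2^{-\rho M}
+\sum_{w>w_0}\Bigl(\frac{emM\epsilon}{w_0}\Bigr)^{w}
\le2^{-\rho M/2}+2^{1-w_0}.
\]
By Hoeffding's inequality~\cite{Hoeffding}, the bias of a given check on the list
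differs from $b(u)$ by more than $\sigma/7$ with probability at most $2e^{-M}$.
There are at most $2^M$ checks on $V^{+}$. We may therefore fix a list that has no
relation with size in $(w_0,2w_0]$, and on which every nonzero check has bias at
most $2\sigma/7$ in absolute value.

Take a maximal collection of disjoint relations of size at most $w_0$. Its union
has size at most $w_0$, since otherwise a partial union would be a relation with
size in $(w_0,2w_0]$. Delete this union, and call what remains the \emph{pool}. By
maximality the pool has no relation of size at most $w_0$. In particular its
entries are distinct positions, none of which belongs to any $Z_N$.

If at most $M$ further entries are removed from the pool, then at most $2M$
entries of the original list are missing. At least $M/\sigma^2$ entries remain,
and on them every nonzero check has bias at most
\begin{equation}
\label{eq:pool}
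\frac{(2\sigma/7)mM+2M}{mM-2M}\le\sigma
\end{equation}
in absolute value. Lemma~2 thus applies to the remaining entries for every
$1\le w\le M$.

\emph{(ii) Single words.} Let $T$ consist of $M$ entries drawn from the pool in
order, uniformly and without replacement. Fix $N$, put $E=M-N$, and let
$g_1,\dots,g_M\in V_N$ be the columns of $T$. Then
$\cD_N=\{x:\sum_ix_ig_i=0\}$ and
\begin{equation}
\label{eq:fourier}
\Pr(x_1,\dots,x_j\in\cD_N)=2^{-jE}\sum_{u_1,\dots,u_j}
\Ex\prod_{i=1}^{M}(-1)^{v_i(g_i)},\qquad
v_i=\sum_{q=1}^{j}x_{q,i}\,u_q ,
\end{equation}
where the $u_q$ run over the checks on $V_N$. For $j=1$, Lemma~2 gives
$|\Pr(x\in\cD_N)-2^{-E}|\le(5\sigma)^{|x|}$ for nonzero $x$ of weight $|x|$.
Moreover $\Pr(x\in\cD_N)=0$ when $0<|x|\le w_0$, while
$\binom Mw(5\sigma)^w\le(5e/28)^w\le2^{-w}$ when $w>w_0$. Consequently
\begin{equation}
\label{eq:l1}
\sum_{x\ne0}\bigl|\Pr(x\in\cD_N)-2^{-E}\bigr|\le\Delta,\qquad
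\Delta=2^{-\rho M/2}+2^{1-w_0}.
\end{equation}

\emph{(iii) The dual code.} Let $\nu(x)$ be the number of checks $u$ with
$(u(g_i))_{i\le M}=x$, so that $x\in\cD_N^\perp$ exactly when $\nu(x)\ge1$. Fourier
inversion gives $\nu(x)=2^{-N}\sum_{z\in\cD_N}(-1)^{z\cdot x}$. Taking expectations
and using Eq.~(\ref{eq:l1}),
\begin{equation}
\label{eq:nu}
\Ex\,\nu(x)\le2^{-N}\Bigl[1+2^{-E}\sum_{z\ne0}(-1)^{z\cdot x}+\Delta\Bigr]
\le\mathbf{1}_{x=0}+2^{-N}(1+\Delta).
\end{equation}
For $x\ne0$ this bounds $\Pr(x\in\cD_N^\perp)$. For $x=0$, after discounting the
zero check, it shows that the $g_i$ fail to span $V_N$ with probability at most
$2^{-N}(1+\Delta)$.

Let $G$ be the event that the columns of $T$ span $V^{+}$, and that the largest of
the nested codes $\cD_N$ has no nonzero word of weight at most $\omega M$. On $G$,
every $\cD_N$ has dimension $N$ and distance greater than $\omega M$.
Equations~(\ref{eq:l1}) and~(\ref{eq:nu}) give
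\begin{equation}
\label{eq:G}
1-\Pr(G)\le2^{-\rho M}(1+\Delta)+2^{-\rho M/2}+\Delta ,
\end{equation}
which is exponentially small in $M$.

\emph{(iv) Several words.} Let $x_1,\dots,x_j$ be linearly independent, with
$j\le\ell$. If their span contains a nonzero word of weight at most $\omega M$,
they cannot all lie in $\cD_N$ on the event $G$. Otherwise, consider a term of
Eq.~(\ref{eq:fourier}) in which some $u_q$ is nonzero, and choose $h\in V_N$ with
$u_q(h)=1$. The word $(v_i(h))_{i\le M}$ is a nonzero element of the span, so
$v_i\ne0$ for more than $\omega M$ indices. The $v_i$ take at most $2^\ell$ values,
so one nonzero check occurs at $w\ge\omega M/2^\ell$ indices.

Condition on the entries of $T$ at all the other indices. By Eq.~(\ref{eq:pool}),
Lemma~2 and Eq.~(\ref{eq:sigma}), the term is at most
$(5\sigma)^w\le2^{-(\ell+1)M}$ in absolute value. Hence
\[
\Pr(x_1,\dots,x_j\in\cD_N)\le2^{-jE}+2^{-(\ell+1)M}\le(1+2^{-M})\,2^{-jE}.
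\]
Finally, condition $T$ on $G$. This multiplies each upper bound by at most
$1/\Pr(G)$, and Eqs.~(\ref{eq:primal}) and~(\ref{eq:dual}) follow from
Eq.~(\ref{eq:G}) when $c_0$ is small enough. \done

We now turn to the performance of these codes. Consider a binary-input memoryless
symmetric channel with block transition law $P(y|x)$. Let $x$ and $x'$ be
independent uniform words of length $M$, and let $y$ be the output for the input
$x$. The random-coding union bound~\cite{PPV} for $N$ message bits is
\begin{equation}
\label{eq:rcu}
\mathcal{U}(M,N)=\Ex\min\Bigl\{1,\ (2^N-1)
\Pr\bigl(P(y|x')\ge P(y|x)\bigm|x,y\bigr)\Bigr\}.
\end{equation}

\medskip
\noindent\textbf{Corollary 1.} \emph{In the setting of Theorem~1, with $\ell=1$:}

\emph{(a) For each such channel and each $N$, there is a choice of $T$ for which
the ML block error probability of $\cD_N$ is at most $\mathcal{U}(M,N+1)$.}

\emph{(b) There is a single $T$ for which this probability is at most
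$8M^2\,\mathcal{U}(M,N)$ for all such channels and all $N$, and for which all the
codes $\cD_N$ and $\cD_N^\perp$ attain the Gilbert--Varshamov relative distance as
$M\to\infty$.}

\emph{(c) For each $N$ and each nonempty $S\subseteq\F^M$, there is a choice of $T$
for which the fraction of words outside $\cD_N+S$ is at most $2^{M-N+1}/|S|$.}
\medskip

\noindent\emph{Proof.} The prefactor in Theorem~1 is at most $3/2$. By symmetry we
may suppose that the zero word is sent, and we count ties as errors. Given the
output, a union bound over the nonzero words that are at least as likely as zero
gives Eq.~(\ref{eq:rcu}) with $\frac32\,2^N\le2^{N+1}-1$ in place of $2^N-1$. This
proves (a).

For (b), apply Markov's inequality to at most $2M^2$ weight enumerators. Some $T$
has, for all $N$ and all $w\ge1$, at most $4M^2\binom Mw2^{N-M}$ words of weight
$w$ in $\cD_N$ and at most $4M^2\binom Mw2^{-N}$ in $\cD_N^\perp$. There are no such
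words when these bounds are below one, which gives the distance claim. A random
permutation of the coordinates leaves the error probability unchanged and includes
each nonzero word with probability at most $4M^22^{N-M}$, as in~\cite{SF}. The
union bound then applies as before.

For (c), let $\widehat S(z)=\sum_{s\in S}(-1)^{z\cdot s}$. For a uniform word $y$,
the variance of $|(y+S)\cap\cD_N|$ divided by its squared mean is
$\sum_{z\in\cD_N^\perp\setminus\{0\}}\widehat S(z)^2/|S|^2$. By
Eq.~(\ref{eq:dual}) and Parseval's identity, the average of this ratio over $T$ is
at most $2^{M-N+1}/|S|$. Chebyshev's inequality completes the proof. \done

The quantity $\mathcal{U}$ decays exponentially at every fixed rate below
capacity, at least as fast as the random-coding exponent prescribes. In
particular, take a flip probability $0<p<1/2$ with $1-H_2(p)\in(\rho,1-\rho)$. The
critical rate of the codes in (b) is
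\begin{equation}
R_c=1-H_2(p),
\end{equation}
the value predicted in~\cite{KMS} for MN codes. Part (a) gives more. At a fixed
error probability $P_e\in(0,1)$, the bound~(\ref{eq:rcu}) permits
\begin{equation}
N=MR_c-\sqrt{Mp(1-p)}\,\log_2\frac{1-p}{p}\;Q^{-1}(P_e)+\tfrac12\log_2M+O(1),
\end{equation}
where $Q$ is the Gaussian tail function, and no code of length $M$ carries more
than $O(1)$ additional bits~\cite{PPV}.

Taking $S$ to be a Hamming ball in (c) gives Shannon's rate-distortion bound for
unbiased bits. Larger values of $\ell$ give list decoding by the argument of
Zyablov and Pinsker~\cite{ZP}. At a fixed rate below $1-H_2(p)-1/\ell$,
Eq.~(\ref{eq:primal}) and a union bound show that with high probability no ball of
radius $pM$ contains $\ell$ linearly independent codewords. Each such ball then
contains at most $2^{\ell-1}$ codewords.

Hiding and pinning add no interactions to the system, so finite connectivity is
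inherited.

\medskip
\noindent\textbf{Corollary 2.} \emph{Take any family of binary codes of growing
length, with rate and relative distance at least $\delta$, defined by parity-check
matrices with row and column weights at most $K$. The codes of Corollary~1, with
$M=\lfloor c_0k\rfloor$, have the form $\{x:As+Bx=0\text{ for some }s\}$, where
$[A\ B]$ has row and column weights at most $K$ and $O(M)$ nonzero entries. The
implied constant depends only on $\delta$, $\rho$ and $K$.}
\medskip

\noindent\emph{Proof.} By Eq.~(\ref{eq:minor}), $[A\ B]$ consists of columns of the
original matrix, which has at most $Kn\le Kk/\delta$ nonzero entries. \done

This applies to every good Gallager code, typical or not, and to explicit expander
codes~\cite{SS}. The cost of exact decoding is inherited in the same way. Any
algorithm that minimizes the Hamiltonian~(\ref{eq:ham}) over $\cC$ for arbitrary
fields is also an ML decoder for $\cD_N$. Thus for every good family there is a
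family of proportional length that saturates Shannon's bound and is no harder to
decode exactly.

Several features of Theorem~1 cannot be improved. The distance hypothesis cannot be
relaxed to any bound $d=o(n)$: a direct sum of good blocks of length $O(d)$ has
positive rate and distance at least $d$, but all its nonzero minors have distance
$O(d)$. Pinning alone is not enough, since it keeps the row weights of a Gallager
code bounded. Nor can one prescribe the resulting code itself at this length. A code
of positive rate has at most $3^nM!$ minors of length $M=\Theta(n)$, whereas there
are at least $2^{N(M-N)}$ linear codes of that length and dimension $N$.

In summary, saturation of Shannon's bound through hidden bits can be obtained from
any good binary linear code, at the price of a constant factor in length. The result
concerns ML decoding and a suitably chosen minor. It does not determine the threshold
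of a given MN ensemble or the basin of attraction of belief propagation. The constant
$c_0$ produced by the proof is very small, and the selection of $X$ in step (ii) of
Theorem~2 comes with no efficient procedure. Open questions include the true
dependence of $c_0$ on $\delta$, whether the minor can be found in polynomial time,
and whether hiding alone suffices at rates close to one.

\end{document}
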